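\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\REV}{\textsc{Rev}}
\newcommand{\BREV}{\textsc{BRev}}
\newcommand{\SREV}{\textsc{SRev}}
\newcommand{\SINGLE}{\mathrm{SINGLE}}
\newcommand{\REST}{\mathrm{REST}}
\newcommand{\feas}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Short Proof that Simple Mechanisms are Approximately Optimal\\ for a Buyer with Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller faces one buyer whose valuation is built from independent non-negative hyperedge weights under a fixed downward-closed constraint, with each item in at most $d$ hyperedges. The main theorem of Eden, Feldman, Friedler, Talgam-Cohen and Weinberg says that the better of selling separately and bundling is a $(4d+16)$-approximation to the optimal revenue. We give a short, self-contained proof with the factor $2d+6$. It uses no duality, virtual values, core-tail decomposition or concentration inequality. The key step is that deleting one well-chosen hyperedge squares the tail probability of the grand bundle's value, at the cost of a factor $2$ in scale.

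Our bound holds for the revenue of item pricing under any tie-breaking, and also for a conservative count of that revenue. The arXiv version of Eden et al.\ states the theorem for a different conservative count, $\SREV^*$. We show that this literal statement is false already for $d=2$, and that it is true when hyperedges have at most $d+6$ items.
\end{abstract}

\section{Introduction}

A seller with one item and one buyer can do no better than to post a price~\cite{Mye,RZ}. With several items, optimal mechanisms can be very complicated, and it is natural to ask how much is lost by using only two simple ones: a price on each item, or one price on the grand bundle. When item values are independent, the better of the two loses only a constant factor, both for an additive buyer~\cite{BILW} and for a subadditive one~\cite{RW}.

\paragraph{Buyers with Complements.}
Eden, Feldman, Friedler, Talgam-Cohen and Weinberg~\cite{EFFTW} carried this program beyond subadditivity. Their buyer has independent values for \emph{activities}, each of which needs a set of items (a hyperedge), and a fixed constraint limits which items she can use together. If no item is needed by more than $d$ activities, their main theorem gives the approximation factor $4d+16$. They also show that linear growth in $d$ is unavoidable.

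Their proof has many parts. A dual flow, with ironing, bounds the optimal revenue by two terms. The first term is compared with an auction among ``copies'' of the buyer, then with the randomized prices of~\cite{CHMS}, and finally with item prices. The second is split into a core and a tail, and the core is controlled by a concentration inequality of Schechtman~\cite{Sch}.

\paragraph{Main Result.}
In the same model, we prove from first principles (Theorem~\ref{thm:main}) that
\[
\REV\le 2d\cdot\SREV+6\,\BREV .
\]
Here $\REV$ is the optimal revenue, $\BREV$ is the revenue of bundling, and $\SREV$ is the revenue of item pricing with ties broken against the seller. Tuning one parameter gives the factor $d+2\sqrt d+5$.

One point in the original statement needs correcting. So as not to assume that the buyer can find her best bundle, the arXiv version of~\cite{EFFTW} uses a quantity $\SREV^*$, which counts an item only if it lies in every set of positive utility. With this definition the theorem is false (Proposition~\ref{prop:false}). It becomes true if ``positive utility'' is replaced by ``utility above $2\BREV$,'' and we prove it in this form, which implies the inequality above. With $\SREV^*$ unchanged, we recover the factor $4d+16$ whenever hyperedges have at most $d+6$ items (Proposition~\ref{prop:small}).

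\paragraph{Our Techniques.}
The proof has three steps.
\begin{enumerate}
\item Fix all weights except that of one hyperedge $T$. A truthful mechanism then becomes a single-item mechanism. So the payment is at most the value of the grand bundle without $T$, plus an amount that a posted price on $T$ could collect in expectation. This holds for every $T$, and we use the $T$ whose deletion leaves the least value.
\item Item prices collect an $\Omega(1/d)$ share of these posted-price revenues, once every weight is lowered by $2\BREV$.
\item The value left after the best deletion has expectation at most $4\BREV$. Indeed, for it to exceed $2s$, two disjoint families of hyperedges must each be worth more than $s$. This has probability at most $(\BREV/s)^2$, which is integrable at infinity.
\end{enumerate}
Step 1 replaces the dual flow, the ironing and the copies environment. Step 3 replaces the whole core-tail analysis. Step 2 is a streamlined form of the argument in~\cite{EFFTW}.

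\subsection{Related Work}

\paragraph{Multi-Dimensional Auction Design.}
Fixing some coordinates and refunding their value is the marginal-mechanism idea of Hart and Nisan~\cite{HN}, and the telescoping sum in Step 1 is Myerson's~\cite{Mye}. Our benchmark has the same shape as that of Cai, Devanur and Weinberg~\cite{CDW}: one coordinate contributes a single-item revenue, and the others contribute their value. They single out the largest coordinate, while we single out the one whose deletion costs most. The stopping argument in Step 3 is the classical one behind the Hoffmann-J{\o}rgensen inequality~\cite{HJ}. It takes the place of the core-tail method that began with Li and Yao~\cite{LY}.

For \emph{additive} buyers, much sharper constants are now known. Huang~\cite{Hua} proves $\REV\le\SREV+\frac{\pi^2}{6}\BREV$ without duality or a core-tail decomposition. His work is the closest to ours in spirit. It also fixes all coordinates but one, and his simpler factor-$3$ bound also ends by integrating the squared tail of the bundle value, which he reaches through a tensorization inequality. Giannakopoulos and Hahn~\cite{GH} obtain the factor $2.5$ from a dual bound that caps the values and omits the largest excess. Both papers discuss further concurrent work. Applying these results with hyperedges as goods does not give our theorem, because it discards the feasibility constraint and can inflate $\BREV$ by an unbounded factor.

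\paragraph{Agents with Complements.}
The model is due to Eden et al.~\cite{EFFTW}. So are the ideas in Section~\ref{sec:single}: pricing a hyperedge through a private item, using $\BREV$ to control competition from substitutes, and partitioning the hyperedges into $d$ families. We include full proofs. Cai, Devanur, Goldner and McAfee~\cite{CDGM} use duality to study a different model, in which complementarities are proportional to item values.

\subsection{Discussion and Future Work}

Our contribution is the pairing of Steps 1 and 3, which leaves no role for the heavier tools. Step 3 needs only independence, monotonicity and subadditivity over hyperedges. Step 1 also uses that the valuation is a maximum of linear functions of the weights. It would be interesting to find an equally short replacement for Step 1 for general subadditive buyers~\cite{RW}.

\section{Preliminaries}\label{sec:prelim}

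\paragraph{Buyer Valuations.}
Let $M$ be a finite set of items and $\feas\subseteq 2^M$ a fixed downward-closed family. Let $E\subseteq\feas$ be a family of non-empty sets, called \emph{hyperedges}, with independent random weights $w(T)\ge0$. The buyer's value for $S\subseteq M$ is
\[
v(S)=\max_{C\subseteq S,\ C\in\feas}\ \sum_{T\in E,\ T\subseteq C}w(T).
\]
The distribution has \emph{complementarity $d$} if each item lies in at most $d$ hyperedges. We discard hyperedges whose weight is always zero, and assume $E\neq\emptyset$. As in~\cite{EFFTW}, we work with weights of finite support. Footnote~\ref{fn:cont} gives the one change needed for general distributions.

\paragraph{Truthful Mechanisms.}
A mechanism gives each type a random set of items and charges her a payment $p$. It is \emph{truthful} if each type has non-negative expected utility and weakly prefers her own outcome to that of any other type. $\REV$ is the supremum of $\Ex[p]$ over truthful mechanisms.

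\paragraph{Simple Mechanisms.}
Bundling earns $\BREV=\sup_{s\ge0}s\Pr[v(M)\ge s]>0$. Under non-negative item prices, the \emph{utility} of a set is its value minus its total price. $\SREV$ is the supremum of the expected revenue of such prices, when the buyer takes a cheapest utility-maximizing set.

For $t\ge0$, call an item \emph{$t$-sold} if some set has utility greater than $t$, and every such set contains the item. Let $\SREV_t$ be the supremum, over item prices, of the expected total price of the $t$-sold items. This revenue is collected from any buyer who finds a set of utility above $t$ when there is one, whether or not she optimizes. In particular,
\[
\SREV_t\le\SREV\qquad\text{for all } t\ge0 .
\]
The quantity $\SREV^*$ of~\cite{EFFTW} is $\SREV_0$.

\paragraph{The Value of a Family of Hyperedges.}
For $F\subseteq E$, put
\[
W(F)=\max_{C\in\feas}\ \sum_{T\in F,\ T\subseteq C}w(T),
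\qquad\text{and write } W_{-T}=W(E\setminus\{T\}).
\]
The random variable $W(F)$ depends only on the weights in $F$. As a maximum of non-negative additive functions of $F$, the function $W$ is monotone and subadditive. Since $W(E)=v(M)$,
\begin{equation}\label{eq:tail}
\Pr[W(F)>s]\le\BREV/s\qquad\text{for all } F\subseteq E \text{ and } s>0 .
\end{equation}

\section{Our Benchmark and Main Theorem Statement}\label{sec:benchmark}

For $t\ge0$, let $r_T(t)=\sup_{\pi\ge0}\pi\Pr[w(T)>t+\pi]$ be the posted-price revenue of $T$ after its weight is lowered by $t$. Our benchmark has two terms:
\[
\SINGLE(t)=\sum_{T\in E}r_T(t),\qquad\qquad \REST=\Ex\Big[\min_{T\in E}W_{-T}\Big].
\]

\begin{proposition}\label{prop:benchmark}
For every $t\ge0$, $\ \REV\le t+\SINGLE(t)+\REST$.
\end{proposition}

\begin{proof}
Fix a truthful mechanism with payment $p$, and write $a^+=\max\{a,0\}$. For every type,
\[
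p\ \le\ t+\min_{T\in E}W_{-T}+\sum_{T\in E}(p-W_{-T}-t)^+ .
\]
So it suffices to show that $\Ex[(p-W_{-T}-t)^+]\le r_T(t)$ for each $T$.

Fix $T$ and condition on all the other weights. Let $z_1<\dots<z_\ell$ be the support of $w(T)$. The type with $w(T)=z_j$ pays some $p_j$ and receives a random set. Within that set she uses a best feasible subset $C_j$. Define
\[
x_j=\Pr[T\subseteq C_j],\qquad
y_j=\Ex\Big[\sum_{U\in E\setminus\{T\},\ U\subseteq C_j}w(U)\Big]\le W_{-T},\qquad
q_j=p_j-y_j,
\]
and put $x_0=q_0=0$. Type $z_i$ can report $z_j$ and use $C_j$. This gives her utility $z_ix_j-q_j$, which is exactly her truthful utility when $i=j$. Hence
\begin{equation}\label{eq:ic}
z_ix_i-q_i\ \ge\ z_ix_j-q_j\qquad(1\le i\le \ell,\ \ 0\le j\le \ell).
\end{equation}
Adding the two constraints between $z_{i-1}$ and $z_i$ shows that $\delta_i:=x_i-x_{i-1}\ge0$ for $i\ge2$. Also $\delta_1\ge0$, and $\sum_i\delta_i=x_\ell\le1$. Taking $j=i-1$ in~\eqref{eq:ic} gives $q_i-q_{i-1}\le z_i\delta_i$. Summing,
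\[
p_j-W_{-T}\ \le\ q_j\ \le\ \sum_{i\le j}z_i\delta_i\ \le\ t+\sum_{i\le j}(z_i-t)^+\delta_i .
\]
The last sum is non-negative, so it bounds $(p_j-W_{-T}-t)^+$. Since $w(T)$ is independent of the other weights, the conditional expectation of $(p-W_{-T}-t)^+$ is therefore at most
\[
\sum_i\delta_i\,(z_i-t)^+\Pr[w(T)\ge z_i]\ \le\ r_T(t).
\]
For the last inequality, let $\pi$ increase to $z_i-t$ in the definition of $r_T(t)$ whenever $z_i>t$.\footnote{\label{fn:cont}For a general distribution, index $x$ and $q$ by the type $z$, and let $u(a)=\sup_z(a\,x(z)-q(z))^+$ for $a\geq 0$. This function is convex and non-negative, and its right derivative $g$ lies in $[0,1]$. By~\eqref{eq:ic}, $u(z)=z\,x(z)-q(z)$ and $x(z)\le g(z)$. So $q(z)\le zg(z)-\int_0^zg=\int_{(0,z]}a\,dg(a)$, and the measure $dg$ replaces the masses $\delta_i$. No other step uses finite support, and the theorem is trivial if $\BREV=\infty$.}
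\end{proof}

Section~\ref{sec:single} bounds $\SINGLE(t)$ by item pricing, and Section~\ref{sec:rest} bounds $\REST$ by bundling. Together they give the main theorem.

\begin{theorem}\label{thm:main}
Suppose the distribution has complementarity $d$. Let $c>1$ and $t=c\cdot\BREV$. Then
\[
\REV\ \le\ \frac{c}{c-1}\,d\cdot\SREV_t+(c+4)\,\BREV .
\]
In particular, $c=2$ gives $\REV\le(2d+6)\max\{\BREV,\SREV_t\}\le(2d+6)\max\{\BREV,\SREV\}$, and $c=1+\sqrt d$ gives the factor $d+2\sqrt d+5$.
\end{theorem}

\section{Bounding SINGLE}\label{sec:single}

\begin{proposition}\label{prop:single}
If the complementarity is $d$ and $t>\BREV$, then $(1-\BREV/t)\,\SINGLE(t)\le d\cdot\SREV_t$.
\end{proposition}

Call a family $H\subseteq E$ \emph{irredundant} if each $T\in H$ contains an item $i_T$ that lies in no other member of $H$. The hyperedges of such a family can be priced independently of one another.

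\begin{lemma}\label{lem:price}
If $H$ is irredundant and $t>\BREV$, then $\SREV_t\ge(1-\BREV/t)\sum_{T\in H}r_T(t)$.
\end{lemma}

\begin{proof}
For each $T\in H$, put an arbitrary price $\pi_T\ge0$ on $i_T$. Make all other items free, so that the set $T$ costs exactly $\pi_T$. If $w(T)>t+\pi_T$, then $T$ has utility greater than $t$. If $W_{-T}\le t$, then every set omitting $i_T$ has value, and hence utility, at most $t$. When both events occur, $i_T$ is $t$-sold. The events are independent, and by~\eqref{eq:tail} the second has probability at least $1-\BREV/t$. Thus
\[
\SREV_t\ge(1-\BREV/t)\sum_{T\in H}\pi_T\Pr[w(T)>t+\pi_T].
\]
Now take the supremum over each $\pi_T$.
\end{proof}

\begin{lemma}[\cite{EFFTW}]\label{lem:partition}
If each item lies in at most $d$ hyperedges, then $E$ can be partitioned into at most $d$ irredundant families.
\end{lemma}

\begin{proof}
Take an inclusion-minimal subfamily with the same union as $E$. It is irredundant by minimality, and removing it lowers the degree of every item that has positive degree. Repeat on the remaining hyperedges. After $d$ rounds none is left.
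\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Sum Lemma~\ref{lem:price} over the families of Lemma~\ref{lem:partition}.
\end{proof}

\section{Bounding REST}\label{sec:rest}

\begin{proposition}\label{prop:rest}
$\REST\le4\,\BREV$.
\end{proposition}

\begin{proof}
Let $Y=\min_TW_{-T}$, list the hyperedges as $T_1,\dots,T_n$, and fix $s>0$. Let $A_j$ be the event
\[
W(\{T_1,\dots,T_{j-1}\})\le s<W(\{T_1,\dots,T_j\}).
\]
These events partition the event $W(E)>s$. If $Y>2s$, then some $A_j$ occurs, and subadditivity gives
\[
2s<Y\le W_{-T_j}\le s+W(\{T_{j+1},\dots,T_n\}).
\]
So $W(\{T_{j+1},\dots,T_n\})>s$. This event is independent of $A_j$, because the two depend on disjoint sets of weights. Using~\eqref{eq:tail} twice,
\[
\Pr[Y>2s]\ \le\ \sum_j\Pr[A_j]\cdot\frac{\BREV}{s}\ \le\ \Big(\frac{\BREV}{s}\Big)^2 .
\]
Therefore
\[
\Ex[Y]=2\int_0^\infty\Pr[Y>2s]\,ds\ \le\ 2\int_0^\infty\min\Big\{1,\frac{\BREV^2}{s^2}\Big\}\,ds=4\,\BREV. \qedhere
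\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Substitute Propositions~\ref{prop:single} and~\ref{prop:rest} into Proposition~\ref{prop:benchmark}, with $t=c\cdot\BREV$.
\end{proof}

\section{A Lower Bound for $\SREV^*$}\label{sec:star}

The proof of the main theorem is complete. This section explains why it is stated for $\SREV_t$ rather than for $\SREV^*=\SREV_0$.

Lemma~4.4 in the arXiv version of~\cite{EFFTW} argues that the buyer \emph{prefers} a hyperedge to every set omitting its priced item. The definition of $\SREV^*$ requires more, namely that no such set has positive utility. Free items can violate this, and in general no other pricing repairs the problem. The example below adds many singletons of small weight to the lower-bound distribution of~\cite{EFFTW}.

\begin{proposition}\label{prop:false}
For every $n$ there is a finitely supported distribution with complementarity $2$ and $\feas=2^M$ for which $\SREV\ge n/2$, $\BREV\le9$ and $\SREV^*\le1$. Hence $\REV/\max\{\BREV,\SREV^*\}$ is unbounded for $d=2$.
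\end{proposition}

\begin{proof}
Take disjoint blocks $B_1,\dots,B_n$ of $N$ items each. We fix $n$ and let $N\to\infty$. The hyperedges are the blocks and the singletons. Block $B_j$ has weight $2^j$ with probability $2^{-j}$, and each singleton has weight $\varepsilon=N^{-3/4}$ with probability $N^{-1/2}$. Weights are zero otherwise. Let $L$ and $Z$ be the total weights of the blocks and of the singletons. Then $v(M)=L+Z$, $\ L<2^{n+1}$, and $\Ex[Z]=nN^{-1/4}=o(1)$.

Price one item of each $B_j$ at $2^{j-1}$ and make the others free. That item sells whenever $w(B_j)=2^j$, so $\REV\ge\SREV\ge n/2$.

If $L\ge s>0$, then some block with $2^j>s/2$ has non-zero weight. So $\Pr[L\ge s]\le4/s$. With Markov's inequality this gives $s\Pr[L+Z\ge s]\le8+2\Ex[Z]$, so $\BREV\le8+o(1)$.

Now fix any item prices, and let $R$ be the total price of the $0$-sold items. If $R>0$, these items all lie in some set $S$ of positive utility, so $R\le v(S)\le L+Z$. There are two cases.
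\begin{itemize}
\item \emph{Some block has at least $N/2$ items priced below $\varepsilon$.} With probability $1-o(1)$, at least two of them have weight $\varepsilon$. Two disjoint singletons then have positive utility, so $R=0$. Hence $\Ex[R]\le2^{n+1}\cdot o(1)+\Ex[Z]=o(1)$.
\item \emph{Otherwise,} every block costs at least $N\varepsilon/2=N^{1/4}/2$, which exceeds $2L$ once $N$ is large. If $S$ contains no block, then $v(S)\le Z$. If $S$ contains a block, then $L+Z\ge v(S)>2L$, so $v(S)\le2Z$. Hence $\Ex[R]\le2\Ex[Z]=o(1)$.
\end{itemize}
Both estimates are uniform in the prices, so $\SREV^*=o(1)$.
\end{proof}

The example needs large hyperedges. When they are small, our proof covers $\SREV^*$ as well.

\begin{proposition}\label{prop:small}
If the complementarity is $d$ and every hyperedge has at most $k$ items, then
\[
\REV\le2d\cdot\SREV^*+(2k+4)\,\BREV .
\]
In particular, $\REV\le(4d+16)\max\{\BREV,\SREV^*\}$ when $k\le d+6$.
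\end{proposition}

\begin{proof}
Let $\tau=2\BREV$ and $t=k\tau$. In the proof of Lemma~\ref{lem:price}, add $\tau$ to the price of every item. The set $T$ now costs at most $t+\pi_T$, so it has positive utility if $w(T)>t+\pi_T$. Independently, $W_{-T}\le\tau$ with probability at least $1/2$. In that case every non-empty set omitting $i_T$ is worth at most $\tau$ and costs at least $\tau$. So $\SREV^*\ge\frac12\sum_{T\in H}r_T(t)$ for every irredundant $H$, and Lemma~\ref{lem:partition} gives $\SINGLE(t)\le2d\cdot\SREV^*$. Now apply Propositions~\ref{prop:benchmark} and~\ref{prop:rest}.
\end{proof}

\end{document}
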